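# Testing direction shifts under orthogonally invariant observations, without invariant noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test of a shift $v\in\mathbb R^{d\times k}$ from an $O(d)$-invariant observation of $X+v$, such as its Gram matrix. Pierquin et al. (2026a) bounded the Fisher information of such an observation by a multiple of $\|v\|_F^2/d$, assuming that the noise $X$ is $O(d)$-invariant too. We show that the $1/d$ contraction requires no symmetry of the noise. Under a smoothness condition that allows dependent entries, non-convex potentials and Laplace noise, the information is $O((\|v\|_{\rm op}^2+k)/d)$. This rate is optimal: for smooth skewed iid noise, the largest directional information has order $\min\{1,(\|v\|_{\rm op}^2+k)/d\}$ for all $d$, $k$ and $v$. For invariant noise, we strengthen the original theorem by replacing $\|v\|_F^2$ with a quantity no larger than $\min\{\|v\|_F^2,2\|v\|_{\rm op}^2\}$. As an application, we obtain privacy amplification by synthetic data release for the Laplace mechanism.

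## 1. Introduction

Fix integers $d,k\ge1$, a random matrix $X\in\mathbb R^{d\times k}$ and two shifts $v,w\in\mathbb R^{d\times k}$. We consider the test

$$H_0:Y\sim X+v,\qquad H_1:Y\sim X+w,$$

performed from a possibly randomized release $f(Y)$. The release is $O(d)$-invariant, meaning that $f(Uy)$ and $f(y)$ have the same law for all $y$ and all $U\in O(d)$. The main examples are the Gram matrix $Y^\top Y$ and the output $ZY$ of a linear generator with standard Gaussian input $Z$.

Pierquin et al. (2025; 2026b) studied the second example with Gaussian noise, in the context of differential privacy. The most general bound we know of is Theorem 4 of Pierquin et al. (2026a). If $X$ has a smooth $O(d)$-invariant density $p$, then the Fisher information of the release in direction $H$ satisfies

$$I_f(v)[H]\le L(p)\,\frac{\lambda(p)\|v\|_F^2}{\lambda(p)\|v\|_F^2+d-1}\,\|H\|_F^2,\tag{1}$$

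where $L(p)$ and $\lambda(p)$ are constants of the noise law, recalled in Section 5.

The proof of (1) rests on the fact that $v$ and $Uv$ give the same release. This fails for most noise laws, including iid Laplace noise. Theorem 8 of the same paper treats invariant noise plus an independent matrix $\xi$, with $\mathbb E\|v+\xi\|_F^2$ in place of $\|v\|_F^2$. When the entries of $\xi$ have constant variance, this quantity is at least of order $dk$, and the bound no longer decays with $d$. Non-additive structures are left there for future work.

We therefore ask: *is the invariance of the observation alone enough for a dimension-dependent contraction?* For smooth noise, it is.

- **No symmetry is needed.** For noise that is regular in the sense of Definition 1, the information is $O((\|v\|_{\rm op}^2+k)/d)$ (Theorem 5). The theorem also describes the dependence on $H$.
- **The rate is optimal.** For skewed iid noise it is attained for all $d$, $k$ and $v$, up to the trivial bound of order one (Theorem 7). In particular, the term $k$ cannot be removed.
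- **The operator norm suffices in (1).** Under the original assumptions, Theorem 9 implies both (1) and its additive extension, and gains a factor of up to order $d$ over them.

Section 4 turns these results into bounds at finite distance and into privacy guarantees. Proofs are in the Appendix.

## 2. Setting and notation

Unmarked norms and inner products are Euclidean or Frobenius. Throughout, $X$ has finite Fisher information: its density $p$ is weakly differentiable, and its score $S(X)=-\nabla p(X)/p(X)$ is square integrable. We write $Y=X+v$ and $g(y)=y^\top y$.

**Proposition 1** (Pierquin et al., 2026a, Propositions 1 and 2). *Every $O(d)$-invariant release satisfies*

$$I_f(v)[H]\le I_g(v)[H]=\mathbb E\Big[\big(\mathbb E[\langle S(X),H\rangle\mid Y^\top Y]\big)^2\Big].$$

For a locally Lipschitz vector field $u$, define its divergence with respect to the law of $Y$ by

$$\delta u=\langle S(X),u(Y)\rangle-\operatorname{div}u(Y).$$

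This is the score of the infinitesimal displacement $Y\mapsto Y+tu(Y)$. The shift corresponds to the constant field $H$. We may replace it by any field that has the same effect on the Gram matrix.

**Proposition 2** (Replacing the shift). *Let $u:\mathbb R^{d\times k}\to\mathbb R^{d\times k}$ be locally Lipschitz, with*

$$y^\top u(y)+u(y)^\top y=y^\top H+H^\top y\quad\text{for all }y.\tag{2}$$

*Then $I_f(v)[H]\le\mathbb E[(\delta u)^2]$ for every $O(d)$-invariant release.*

This principle is classical. It underlies the variational formula for the Fisher information of a marginal (Ball et al., 2003; Artstein et al., 2004) and the Malliavin representation of scores (Gobet, 2001). Our work lies in the choice of $u$ and in the estimate of its cost, for which we use the following condition.

**Definition 1** (Regular noise). *A random element $X$ of a Euclidean space is $\beta$-regular if it has finite Fisher information and, for every smooth compactly supported field $u$,*

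$$\mathbb E\big[(\langle S(X),u(X)\rangle-\operatorname{div}u(X))^2\big]\le\beta\,\mathbb E\|u(X)\|^2+2\,\mathbb E\|Du(X)\|_{\rm HS}^2.\tag{3}$$

The condition is invariant under translation. For the standard Gaussian law it follows from the usual $L^2$ bound on the Skorohod integral (Nualart, 2006). It holds far more widely, with constants that do not depend on the dimension.

**Proposition 3** (Examples).

1. *If $p=e^{-V}$ with $V\in C^2$ and $\nabla^2V\preceq\beta I$, then $X$ is $\beta$-regular. Convexity of $V$ is not required.*
2. *A real random variable with $|S|\le b$ is $2b^2$-regular.*
3. *A vector made of independent $\beta$-regular blocks is $\beta$-regular.*
4. *If $X$ is $\beta$-regular and $\xi$ is independent of $X$, then $X+\xi$ is $\beta$-regular.*

## 3. Releasing $f(X+v)$ when $X$ has no symmetry

Consider first $k=1$. The radial field $u(y)=y\langle y,H\rangle/\|y\|^2$ satisfies (2). If $\|Y\|^2$ has order $d$ and $\langle Y,H\rangle$ has order one, then $\|u(Y)\|^2$ has order $1/d$. This is the source of the contraction, and it involves no symmetry of $X$.

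For general $k$, the analogous field involves $(y^\top y)^{-1}$, which blows up near singular matrices. We truncate this inverse, and control the error with the next estimate. Here $(\cdot)_+$ is the positive part of a symmetric matrix.

**Proposition 4** (Small singular values). *Let $k\le d$ and let $Y\in\mathbb R^{d\times k}$ be $1$-regular. For every unit vector $e\in\mathbb R^k$,*

$$\mathbb E\big\|(I_k-4Y^\top Y/d)_+\,e\big\|^2\le676\,\frac kd.$$

To describe the dependence on $H$, let $\omega_1,\dots,\omega_k$ be the eigenvalues of $v^\top v$. For $s>0$, with entries taken in a corresponding orthonormal eigenbasis, set

$$\mathcal G_s(v,H)=\frac12\sum_{a,b=1}^k\frac{(v^\top H+H^\top v)_{ab}^2}{\omega_a+\omega_b+s}.$$

This is the squared Bures–Wasserstein length (Bhatia et al., 2019) of the variation of $v^\top v$, measured at $v^\top v+sI/2$. It vanishes when $H$ is an infinitesimal rotation of $v$. We check in Appendix A.3 that

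$$\mathcal G_s(v,H)\le\frac{2\|v\|_{\rm op}^2}{2\|v\|_{\rm op}^2+s}\,\|H\|^2.\tag{4}$$

**Theorem 5** (Fisher contraction without invariance of the noise). *There is an absolute constant $C$ with the following property. Let $d,k\ge1$, and let $X$ be centered and $\beta$-regular, with $\mathbb E[XX^\top]\preceq k\sigma^2I_d$. For every $O(d)$-invariant release $f$ and all $v,H\in\mathbb R^{d\times k}$,*

$$I_f(v)[H]\le C\beta\Big(\mathcal G_{d/\beta}(v,H)+\frac{\beta\sigma^2k}{d}\|H\|^2\Big)\le2C\beta^2\,\frac{\|v\|_{\rm op}^2+\sigma^2k}{d}\,\|H\|^2.$$

*Conversely, if $X$ is centered and satisfies the Poincaré inequality $\operatorname{Var}F(X)\le\gamma\,\mathbb E\|\nabla F(X)\|^2$ for smooth $F$, then*

$$I_g(v)[H]\ge\gamma^{-1}\mathcal G_{2\gamma d}(v,H).$$

One may always take for $\sigma^2$ the largest eigenvalue of the covariance of $X$, seen as a vector in $\mathbb R^{dk}$. The proof gives $C<10^6$, a value we have not optimized.

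**Corollary 6.** *Theorem 5 applies to the following centered noise laws.*

- ***Smooth potentials:*** *If $p=e^{-V}$ with $V\in C^2$ and $\gamma^{-1}I\preceq\nabla^2V\preceq\beta I$, both bounds hold, with $\sigma^2=\gamma$. They determine the information in every direction, up to factors depending on $\beta\gamma$ and an additive error of order $k/d$.*
- ***Perturbed Laplace noise:*** *If $X=X_0+\xi$, where $X_0$ has iid Laplace entries of variance one and $\xi$ is independent of $X_0$, the upper bound holds with $\beta=4$ and $\sigma^2k=k+\|\mathbb E\xi\xi^\top\|_{\rm op}$.*

Both cases follow from Proposition 3. The first also uses the Poincaré inequality of Brascamp and Lieb (1976), which holds with constant $\gamma$ when $\nabla^2V\succeq\gamma^{-1}I$.

For iid entries, a polynomial field gives small explicit constants without Definition 1. We can then identify the exact rate.

**Theorem 7** (Exact rate for iid noise). *Let $d\ge2$. Let the entries of $X$ be iid copies of a centered variable $x$ of variance one. Assume that the following constants are finite:*

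$$L=\mathbb E[S(x)^2],\qquad\kappa=\max\{\mathbb E[(xS(x)-1)^2],\,L+1\},\qquad m=\max\{\mathbb Ex^4-1,\,2\}.$$

*Then every $O(d)$-invariant release satisfies*

$$I_f(v)[H]\le\frac{(\kappa+6L)\|v\|_{\rm op}^2+6(\kappa+mL)k}{d-1}\,\|H\|^2.\tag{5}$$

*If moreover $\mathbb Ex^3\ne0$ and $\mathbb Ex^8<\infty$, then for all $d$, $k$ and $v$,*

$$\sup_{\|H\|=1}I_g(v)[H]\asymp\min\Big\{1,\frac{\|v\|_{\rm op}^2+k}{d}\Big\},\tag{6}$$

*with constants depending only on the law of $x$.*

For such skewed noise, the contraction factor therefore tends to zero if and only if $\|v\|_{\rm op}^2+k=o(d)$. Standardized asymmetric Laplace laws satisfy these assumptions and are regular, so the rate in Theorem 5 cannot be improved.

*Remark.* In Theorem 5, regularity cannot be replaced by a bound on the Fisher information of $X$, even for invariant noise. Take $k=1$ and $X=(\sqrt d+\zeta/\sqrt d)U$, where $U$ is uniform on the sphere and $\zeta\in[0,1]$ is an independent variable with a fixed law of finite Fisher information. The score of $X$ is radial, with norm at most $\sqrt d(|S(\zeta)|+1)$. Hence the covariance and the Fisher matrix of $X$ have bounded operator norms. Yet $\|X+e_1\|^2=d+1+2\zeta+\zeta^2/d+2X_1$ has bounded variance. The Cramér–Rao inequality (8) below then shows that $I_g(e_1)[e_1]$ stays bounded away from zero as $d$ grows.

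## 4. Application to privacy amplification by synthetic data release

We use the linear generator of Pierquin et al. (2026b). Adjacent datasets yield parameters $v$ and $w$, which are perturbed into $V=X+v$ and $W=X+w$. The curator publishes $ZV$ or $ZW$, where $Z\in\mathbb R^{n_{\rm syn}\times d}$ is an independent standard Gaussian matrix. This release is $O(d)$-invariant. Its privacy loss is measured by the Rényi divergence (Mironov, 2017),

$$D_\alpha(P,Q)=\frac1{\alpha-1}\log\mathbb E_Q\big[(dP/dQ)^\alpha\big],\qquad\alpha>1.$$

The amplification theorems of Pierquin et al. (2026a; 2026b) concern Gaussian perturbation. The standard mechanism for pure differential privacy adds iid Laplace noise instead (Dwork and Roth, 2014). This law is not invariant. The additive extension of (1) does not cover it either, since an invariant component with $\lambda(p)<\infty$ would make the marginal densities $C^1$.

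**Theorem 8** (Testing and privacy at finite distance). *Let $\bar I=\sup_{t\in[0,1]}I_g(w+t(v-w))[v-w]$ and $\rho=\max\{\|v\|_{\rm op},\|w\|_{\rm op}\}$. Every $O(d)$-invariant release satisfies*

$$\operatorname{TV}(f(V),f(W))\le\tfrac12\sqrt{\bar I}.$$

*If $d\ge2$ and $X$ has iid centered Laplace entries of variance one, let $\varepsilon=\sqrt2\sum_{i,a}|v_{ia}-w_{ia}|$. Then, for every $n_{\rm syn}$ and every $\alpha>1$,*

$$D_\alpha(ZV,ZW)\le\frac\alpha2\,e^{\alpha\varepsilon}\,\frac{15\rho^2+78k}{d-1}\,\|v-w\|^2.$$

Under the assumptions of Theorem 5, an invariant test with constant advantage thus requires $\|v-w\|^2$ to be at least of order $d/(\beta^2(\rho^2+\sigma^2k))$.

In the Laplace case, $D_\alpha(V,W)\sim\alpha\|v-w\|^2$ as $w\to v$. The amplification factor therefore satisfies

$$\eta^{\rm syn}:=\frac{D_\alpha(ZV,ZW)}{D_\alpha(V,W)}\le\frac{7.5\rho^2+39k}{d-1}+o(1),$$

whatever the number of released records.

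## 5. Releasing $f(X+v)$ when $X$ has an invariant component

We now return to the assumptions of (1), under which the term $k$ is not needed. Let $X_0$ have an $O(d)$-invariant, twice weakly differentiable density $p$, and let $T=\nabla^2p(X_0)/p(X_0)$. As in Pierquin et al. (2026a), set

$$L(p)=\sup_{\|H\|=1}\mathbb E\langle S(X_0),H\rangle^2,\qquad R(p)=\sup_{\|N\|_{\rm HS}=1}\mathbb E\langle T,N\rangle^2,\qquad\lambda(p)=\frac{R(p)}{L(p)}.$$

**Theorem 9** (Operator-norm contraction). *Let $d\ge2$, $0<L(p)<\infty$ and $R(p)<\infty$. Let $X=X_0+\xi$, where $\xi$ is square integrable and independent of $X_0$. Set*

$$\Gamma=\mathbb E[(v+\xi)(v+\xi)^\top],\qquad\tau=\frac{(d-2)\|\Gamma\|_{\rm op}+\operatorname{tr}\Gamma}{d-1}.$$

*Then $\tau\le\min\{\operatorname{tr}\Gamma,2\|\Gamma\|_{\rm op}\}$, and every $O(d)$-invariant release satisfies*

$$I_f(v)[H]\le L(p)\,\frac{\lambda(p)\tau}{\lambda(p)\tau+d-1}\,\|H\|^2.$$

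Theorems 4 and 8 of Pierquin et al. (2026a) are this bound with $\operatorname{tr}\Gamma$ in place of $\tau$. The improvement is strict whenever $d\ge3$ and $\Gamma$ has rank at least two. If $\xi=0$ and $v$ has $\min\{d,k\}$ equal singular values, then $\tau$ is smaller than $\|v\|_F^2$ by a factor of at least $\min\{d,k\}/2$. If $v=0$ and $\xi$ has centered iid entries, the factor is $d/2$.

The proof keeps two ideas of that paper: summing over elementary rotations, and separating the first and second scores by parity. The gain comes from rotating $H$ together with $v$ and computing the norm of the resulting tensor exactly.

## 6. Conclusion

An invariant observation contracts Fisher information at rate $(\|v\|_{\rm op}^2+k)/d$ for a broad class of noise laws with no symmetry. The rate is exact for skewed iid noise, and the term $k$ disappears for invariant noise. We have not determined the exact dependence on $k$ for symmetric non-Gaussian iid noise, such as Laplace noise. There our upper bounds apply, but the lower bound in (6) does not.

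## Impact Statement

This work is theoretical. Its privacy guarantees concern linear generators with bounded parameters and hidden inputs, and should not be assumed for other generative models.

## References

Artstein, S., Ball, K., Barthe, F., and Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. *Journal of the American Mathematical Society*, 17:975–982.

Ball, K., Barthe, F., and Naor, A. (2003). Entropy jumps in the presence of a spectral gap. *Duke Mathematical Journal*, 119:41–63.

Bhatia, R., Jain, T., and Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37:165–191.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389.

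Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9:211–407.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 7:899–912.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Annals of Statistics*, 16:483–520.

Mironov, I. (2017). Rényi differential privacy. In *CSF*, pages 263–275.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*. Springer, second edition.

Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. (2025). Privacy amplification through synthetic data: insights from linear regression. In *ICML*.

Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. (2026a). Testing direction shifts under orthogonally invariant observations. In *ICML Workshop on Hypothesis Testing*.

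Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. (2026b). Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895.

## A. Proofs

We first record three standard facts. For locally Lipschitz $F$ and $u$, integration by parts gives

$$\mathbb E[F(Y)\,\delta u]=\mathbb E\langle\nabla F(Y),u(Y)\rangle\tag{7}$$

when $Fu$ has compact support. Multiplying by smooth cutoffs $\eta(\cdot/n)$, with $\eta=1$ near the origin, extends (7) to the case where $Fu$ and both integrands are integrable.

Taking $u=H$ and using Proposition 1 gives the Cramér–Rao inequality

$$I_g(v)[H]\ge\frac{(\mathbb E\,\partial_HF(Y))^2}{\operatorname{Var}F(Y)},\tag{8}$$

for every smooth non-constant function $F$ of the Gram matrix with $F(Y),\nabla F(Y)\in L^2$.

Finally, (3) extends to every locally Lipschitz field for which its right-hand side is finite. If $u$ has compact support, its mollifications converge uniformly, and their derivatives converge boundedly almost everywhere. For general $u$, apply (3) to $\eta(\cdot/n)u$, then use Fatou's lemma on the left and dominated convergence on the right.

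### A.1. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* We may assume $\delta u\in L^2$. Let $\psi$ be a smooth compactly supported function on symmetric matrices. Then $F(y)=\psi(y^\top y)$ has compact support, and (2) gives

$$\langle\nabla F,u\rangle=\langle\nabla\psi,\,y^\top u+u^\top y\rangle=\langle\nabla F,H\rangle.$$

By (7), $\mathbb E[F\,\delta u]=\mathbb E[F\langle S(X),H\rangle]$ for all such $\psi$. Hence $\delta u$ and $\langle S(X),H\rangle$ have the same conditional expectation given $Y^\top Y$. Proposition 1 and Jensen's inequality conclude. □

*Proof of Proposition 3.* Take $v=0$ and $u$ smooth with compact support.

1. We have $\partial_j(\delta u)=(\nabla^2V\,u)_j+\delta(\partial_ju)$. Applying (7) twice gives Bochner's formula
$$\mathbb E(\delta u)^2=\mathbb E\langle\nabla^2V\,u,u\rangle+\mathbb E\operatorname{tr}\big((Du)^2\big),$$
which implies (3). Taking $u=\eta(\cdot/n)H$ and using Fatou's lemma shows that the Fisher information is finite.

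2. Use $(Su-u')^2\le2b^2u^2+2(u')^2$.

3. Write $\delta u=\sum_i\delta_iu_i$, where $\delta_i$ acts on block $i$. Conditioning on the other blocks gives $\mathbb E(\delta_iu_i)^2\le\beta\,\mathbb E\|u_i\|^2+2\,\mathbb E\|D_iu_i\|_{\rm HS}^2$. For $i\ne j$, derivatives in block $i$ commute with $\delta_j$. Integrating by parts in block $i$ and then in block $j$ gives
$$\mathbb E[\delta_iu_i\,\delta_ju_j]=\mathbb E\operatorname{tr}(D_ju_i\,D_iu_j)\le\tfrac12\,\mathbb E\big(\|D_ju_i\|_{\rm HS}^2+\|D_iu_j\|_{\rm HS}^2\big).$$
Summing over $i$ and $j$ gives (3).

4. The score of $X+\xi$ is $\mathbb E[S(X)\mid X+\xi]$. By Jensen's inequality, the left-hand side of (3) for $X+\xi$ is at most $\mathbb E(\langle S(X),u(X+\xi)\rangle-\operatorname{div}u(X+\xi))^2$. Now apply (3) conditionally on $\xi$. □

### A.2. Proof of Proposition 4

Let $r=\sqrt d/2$ and $\ell=2\sqrt2/r$, so that $\ell^2=32/d$. Using functional calculus, define

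$$\chi(y)=\Big(I_k-\frac{y^\top y}{r^2}\Big)_+,\qquad\tilde\chi(y)=\Big(I_d-\frac{yy^\top}{r^2}\Big)_+,\qquad\Phi(y)=y\,\max(y^\top y,r^2)^{-1}.$$

The singular value decomposition shows that

$$y^\top\Phi=I_k-\chi,\qquad y^\top\tilde\chi=\chi y^\top,\qquad\|\Phi\|_{\rm op}\le1/r,\qquad\|\chi\|_{\rm op},\|\tilde\chi\|_{\rm op}\le1.\tag{9}$$

**Lemma 10.** *In Frobenius norm, $\chi$ and $\tilde\chi$ are $\ell$-Lipschitz, $y\mapsto y\chi(y)$ is $2$-Lipschitz, and $\Phi$ is $r^{-2}$-Lipschitz.*

*Proof.* If symmetric matrices $A$ and $A'$ have orthonormal eigenpairs $(\lambda_i,x_i)$ and $(\lambda_j',x_j')$, then

$$\|\varphi(A)-\varphi(A')\|^2=\sum_{i,j}\big(\varphi(\lambda_i)-\varphi(\lambda_j')\big)^2\langle x_i,x_j'\rangle^2.$$

This gives the well-known fact that $A\mapsto\varphi(A)$ has the Lipschitz constant of $\varphi$. We apply it to $A=\begin{pmatrix}0&y\\y^\top&0\end{pmatrix}$, whose norm is $\sqrt2\|y\|$.

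The function $\varphi(t)=(1-t^2/r^2)_+$ is $2/r$-Lipschitz, and $\varphi(A)$ has diagonal blocks $\tilde\chi$ and $\chi$. The odd functions $t\varphi(t)$ and $t/\max(t^2,r^2)$ have Lipschitz constants $2$ and $r^{-2}$. Their values at $A$ have the same form as $A$, with $y\chi$ and $\Phi$ in place of $y$. □

We now prove the proposition. As in the usual proof of Hardy's inequality, we integrate the divergence of an outward field. Set $a(y)=\chi(y)e$, $z(y)=y\,a(y)$ and $q^2=\mathbb E\|a(Y)\|^2$. We have $\|a\|\le1$. Since $a$ lies in the span of the eigenvectors of $y^\top y$ with eigenvalue below $r^2$, we also have $\|z\|\le r\|a\|$.

**Lower bound on the divergence.** Almost everywhere,

$$\operatorname{div}(za^\top)=\operatorname{tr}\big(x\in\mathbb R^d\mapsto Dz[xa^\top]\big)+\operatorname{tr}\big(c\in\mathbb R^k\mapsto Da[zc^\top]\big).$$

The first map has operator norm at most $2\|a\|$ by Lemma 10, and equals $x\mapsto\|a\|^2x+y\,Da[xa^\top]$. Hence $x\mapsto y\,Da[xa^\top]$ has operator norm at most $3\|a\|$. Its rank is at most $k$. The second map has operator norm at most $\ell\|z\|\le3\|a\|$. Therefore

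$$\operatorname{div}(za^\top)\ge d\|a\|^2-6k\|a\|.$$

Let $S$ be the score of $Y$. The field $za^\top$ is bounded and Lipschitz, so (7) with $F=1$ yields

$$dq^2-6kq\le\mathbb E\langle Sa,z\rangle\le rq\,\big(\mathbb E\|Sa\|^2\big)^{1/2}.\tag{10}$$

**Upper bound on the score.** Write $(Sa)_i=\delta(e_ia^\top)+\sum_b\partial_{ib}a_b$. Since $a$ is $\ell$-Lipschitz with values in $\mathbb R^k$, we have $\|Da\|_{\rm HS}^2\le k\ell^2$. Regularity and the Cauchy–Schwarz inequality give, respectively,

$$\sum_i\mathbb E\,\delta(e_ia^\top)^2\le d(q^2+2k\ell^2),\qquad\sum_i\Big(\sum_b\partial_{ib}a_b\Big)^2\le k^2\ell^2\le dk\ell^2.$$

Thus $(\mathbb E\|Sa\|^2)^{1/2}\le\sqrt d\,q+(1+\sqrt2)\ell\sqrt{dk}$.

We insert this in (10) and use $r\sqrt d=d/2$ and $(1+\sqrt2)r\ell\le7$. This gives

$$\tfrac d2q^2\le(6k+7\sqrt{dk})\,q\le13\sqrt{dk}\,q,$$

so $q^2\le676k/d$. □

### A.3. Proof of Theorem 5

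The main step is the following estimate. For a fixed $H$, let $\Sigma(y)=\frac12(y^\top H+H^\top y)$.

**Lemma 11.** *If $X$ is $1$-regular and square integrable, then, with $C_0=2.2\cdot10^5$,*

$$I_g(v)[H]\le\frac{C_0}{d}\Big(k\|H\|^2+\mathbb E\|\Sigma(Y)\|^2\Big).$$

*Proof.* Applying (3) to a constant field gives $I_g(v)[H]\le\|H\|^2$, which settles the case $k>d$. Let $k\le d$, and define

$$u=\tilde\chi H\chi+\Phi\,\Sigma\,(I_k+\chi).$$

By (9),

$$y^\top u=\chi\,y^\top H\,\chi+\Sigma+(\Sigma\chi-\chi\Sigma)-\chi\Sigma\chi.$$

The first term has symmetric part $\chi\Sigma\chi$, and the commutator is skew-symmetric. So the symmetric part of $y^\top u$ is $\Sigma$, which is (2). Also by (9),

$$\|u\|^2\le2\|H\chi\|^2+32\|\Sigma\|^2/d.$$

To bound $Du$, note that the linear map $N\mapsto PNQ$ has Hilbert–Schmidt norm $\|P\|\,\|Q\|$. Composing it with another linear map multiplies this norm by at most the operator norm of that map. With Lemma 10 and (9), the five terms of the product rule satisfy

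$$\begin{aligned}
\|(D\tilde\chi)H\chi\|_{\rm HS}^2&\le\ell^2d\,\|H\chi\|^2=32\|H\chi\|^2,\\
\|\tilde\chi H(D\chi)\|_{\rm HS}^2&\le\ell^2k\,\|H\|^2=32k\|H\|^2/d,\\
\|(D\Phi)\Sigma(I+\chi)\|_{\rm HS}^2&\le4r^{-4}d\,\|\Sigma\|^2=64\|\Sigma\|^2/d,\\
\|\Phi(D\Sigma)(I+\chi)\|_{\rm HS}^2&\le4r^{-2}k\,\|H\|^2=16k\|H\|^2/d,\\
\|\Phi\Sigma(D\chi)\|_{\rm HS}^2&\le r^{-2}\ell^2k\,\|\Sigma\|^2\le128\|\Sigma\|^2/d.
\end{aligned}$$

In the fourth line, $D\Sigma$ is the map $N\mapsto H^\top N$ followed by symmetrization. The quantity $\|Du\|_{\rm HS}^2$ is at most five times the sum of these bounds. Proposition 2 and (3) give

$$I_g(v)[H]\le322\,\mathbb E\|H\chi(Y)\|^2+480\,\frac kd\|H\|^2+\frac{1952}d\,\mathbb E\|\Sigma(Y)\|^2.$$

Proposition 4, applied to each row of $H$, gives $\mathbb E\|H\chi(Y)\|^2\le676k\|H\|^2/d$. □

**The quadratic form.** Let $B$ be the symmetric solution of

$$v^\top vB+Bv^\top v+sB=v^\top H+H^\top v.$$

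In an eigenbasis of $v^\top v$, its entries are $(v^\top H+H^\top v)_{ab}/(\omega_a+\omega_b+s)$. Taking the inner product of this equation with $B/2$ gives

$$\mathcal G_s(v,H)=\langle vB,H\rangle=\|vB\|^2+\tfrac s2\|B\|^2.\tag{11}$$

Hence $\mathcal G_s^2\le\|vB\|^2\|H\|^2$ and $\|vB\|^2\le\frac{2\|v\|_{\rm op}^2}{2\|v\|_{\rm op}^2+s}\mathcal G_s$, which together prove (4).

**Upper bound.** Multiplying $X$, $v$ and $H$ by $\sqrt\beta$ reduces the claim to $\beta=1$. Then $1=\mathbb E[S_{1b}X_{1b}]\le(\mathbb EX_{1b}^2)^{1/2}$ for each $b$, so $\sigma^2\ge1$.

Take $s=d$, write $\mathcal G=\mathcal G_d(v,H)$, and split $H=H_1+vB$. By the equation for $B$ and by (11),

$$v^\top H_1+H_1^\top v=dB,\qquad\|H_1\|^2=\|H\|^2-2\mathcal G+\|vB\|^2\le\|H\|^2.$$

Since $X$ is centered, the matrix $\Sigma_1$ associated with $H_1$ satisfies

$$\mathbb E\|\Sigma_1(Y)\|^2\le\tfrac{d^2}4\|B\|^2+\mathbb E\|X^\top H_1\|^2\le\tfrac d2\mathcal G+k\sigma^2\|H\|^2.$$

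We apply Lemma 11 to $H_1$, and the bound $I_g(v)[vB]\le\|vB\|^2\le\mathcal G$ to the other part. Since $I_g(v)$ is a nonnegative quadratic form,

$$I_g(v)[H]\le2I_g(v)[H_1]+2I_g(v)[vB]\le(C_0+2)\,\mathcal G+4C_0\frac{\sigma^2k}d\|H\|^2.$$

This proves the first inequality with $C=4C_0$. The second follows from (4).

**Lower bound.** Take $s=2\gamma d$ and $F(y)=\langle B,y^\top y\rangle$. We may assume $B\ne0$. Then $\nabla F=2yB$ and $\mathbb E\,\partial_HF(Y)=2\mathcal G_s$. The Poincaré inequality for linear functions gives $\mathbb E\|XB\|^2\le\gamma d\|B\|^2$. Applying it to $F$ gives

$$\operatorname{Var}F(Y)\le4\gamma\big(\|vB\|^2+\gamma d\|B\|^2\big)=4\gamma\,\mathcal G_s.$$

Inequality (8) concludes. □

### A.4. Proof of Theorem 7

**Upper bound.** Write $X_i,Y_i,S_i,H_i,v_i\in\mathbb R^k$ for the rows of the corresponding matrices, seen as column vectors. Take

$$u(y)=H+\frac1{d-1}\big((y-v)H^\top-H(y-v)^\top\big)y.$$

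The matrix in parentheses is skew-symmetric, so (2) holds. Row $i$ of $u(Y)$ is

$$H_i+\frac1{d-1}\sum_{j\ne i}\big(\langle X_i,H_j\rangle-\langle H_i,X_j\rangle\big)Y_j.$$

Its divergence in $Y_i$ is $\frac1{d-1}\sum_{j\ne i}\langle H_j,Y_j\rangle$. With $K_i=S_iX_i^\top-I_k$ and $M_j=X_jX_j^\top-I_k$, we obtain

$$(d-1)\,\delta u=\sum_i\Big\langle K_i,\sum_{j\ne i}v_jH_j^\top\Big\rangle+\sum_{i\ne j}h_{ij},$$

where

$$h_{ij}=X_j^\top K_iH_j-S_i^\top M_jH_i-\langle S_i,v_j\rangle\langle X_j,H_i\rangle.$$

The variables $X_i,S_i,K_i,M_i$ are centered. Hence $h_{ij}$ has conditional mean zero given either of its two rows. It is therefore orthogonal to the first sum, and to $h_{i'j'}$ whenever $\{i',j'\}\ne\{i,j\}$.

Distinct entries of $K_i$ are uncorrelated, except for the pairs $(a,b),(b,a)$ with $a\ne b$, which have variance $L$ and covariance $1$. The same holds for $M_j$, with variance $1$ and covariance $1$. So, for every matrix $N$,

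$$\mathbb E\langle K_i,N\rangle^2\le\kappa\|N\|^2,\qquad\mathbb E\langle M_j,N\rangle^2\le m\|N\|^2.$$

Since $\|\sum_{j\ne i}v_jH_j^\top\|^2\le\|v\|_{\rm op}^2\sum_{j\ne i}\|H_j\|^2$, the first sum has second moment at most $\kappa(d-1)\|v\|_{\rm op}^2\|H\|^2$. For the second sum,

$$\begin{aligned}
\mathbb E\Big(\sum_{i\ne j}h_{ij}\Big)^2\le2\sum_{i\ne j}\mathbb Eh_{ij}^2&\le6\sum_{i\ne j}\Big(\kappa k\|H_j\|^2+mLk\|H_i\|^2+L\|v_j\|^2\|H_i\|^2\Big)\\
&\le6(d-1)\big((\kappa+mL)k+L\|v\|_{\rm op}^2\big)\|H\|^2.
\end{aligned}$$

Proposition 2 gives (5). Together with $I_g(v)[H]\le L\|H\|^2$, this gives the upper bound in (6).

**Lower bound.** In this part, $c$ and $C$ denote positive constants that depend only on the law of $x$. Let $I^*$ be the supremum in (6), and set $\theta=\|v\|_{\rm op}$, $n=\min\{k,d\}$ and $\mu_3=\mathbb Ex^3$. It suffices to prove

$$I^*\ge c\min\{1,\theta^2/d\}\qquad\text{and}\qquad I^*\ge cn/d.$$

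For the first inequality, choose unit vectors $a,h$ with $va=\theta h$. Take $H=ha^\top$ and $F(y)=\|ya\|^2$, so that $\mathbb E\,\partial_HF=2\theta$. The coordinates of $Xa$ are independent and centered, with variance one and fourth moment at most $\max\{3,\mathbb Ex^4\}$. Hence $\operatorname{Var}F\le C(d+\theta^2)$, and (8) applies.

The second inequality follows from the first if $\theta^2\ge d\min\{1,\mu_3^2/16\}$. We therefore assume $\theta^2\le d$ and $\theta\le|\mu_3|\sqrt d/4$. Denote columns by superscripts. Let $\mathbf 1\in\mathbb R^d$ be the vector of ones, and set

$$h=\mathbf 1/\sqrt d,\qquad H=he_1^\top,\qquad\zeta_b=\|Y^b\|^2-d-\|v^b\|^2.$$

We regard $\zeta_b$ as a function of $Y^\top Y$, with $v$ fixed. Since $\zeta_b=\sum_i(X_{ib}^2-1)+2\langle v^b,X^b\rangle$, expanding gives

$$\mathbb E[Y^b\zeta_b]=\mu_3\mathbf 1+2v^b,\qquad\mathbb E\zeta_b^4\le Cd^2.$$

In particular, $\mathbb E[\langle h,Y^b\rangle\zeta_b]$ has the sign of $\mu_3$ and modulus at least $|\mu_3|\sqrt d/2$.

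If $n=1$, take $F=\zeta_1^2$. Then $\partial_HF=4\langle h,Y^1\rangle\zeta_1$ and $\operatorname{Var}F\le Cd^2$, so (8) gives $I^*\ge c/d$.

If $n\ge2$, take

$$F=\sum_{b=2}^n\big(\langle Y^1,Y^b\rangle-\langle v^1,v^b\rangle\big)\zeta_b.$$

Then $\partial_HF=\sum_{b=2}^n\langle h,Y^b\rangle\zeta_b$, so $|\mathbb E\,\partial_HF|\ge(n-1)|\mu_3|\sqrt d/2$. To bound the variance, write

$$F=\langle X^1,G\rangle+\sum_{b=2}^n\langle v^1,X^b\rangle\zeta_b,\qquad G=\sum_{b=2}^nY^b\zeta_b.$$

By the Cauchy–Schwarz inequality, $Y^b\zeta_b$ and $\langle v^1,X^b\rangle\zeta_b$ have second moments at most $Cd^2$. The columns are independent. Hence the last sum in $F$ has variance at most $Cnd^2$, and

$$\operatorname{Var}\langle X^1,G\rangle=\mathbb E\|G\|^2\le\|\mathbb EG\|^2+Cnd^2\le Cn^2d+Cnd^2.$$

Since $n\le d$, we get $\operatorname{Var}F\le Cnd^2$, and (8) gives $I^*\ge cn/d$. □

### A.5. Proof of Theorem 8

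By data processing, it suffices to treat the Gram matrix. Let $Q_t$ be its law at the shift $w+t(v-w)$, and let $q_t$ be the density of $Q_t$ with respect to a common dominating measure.

Finite Fisher information means that $\sqrt p\in W^{1,2}$, so the location family is differentiable in quadratic mean. This property passes to any statistic, whose score is the conditional expectation of the original score (Le Cam and Yang, 1988). Thus $t\mapsto\sqrt{q_t}$ is differentiable in $L^2$, with speed at most $\sqrt{\bar I}/2$. By the mean value inequality,

$$\operatorname{TV}(Q_1,Q_0)\le\|\sqrt{q_1}-\sqrt{q_0}\|_{L^2}\le\tfrac12\sqrt{\bar I}.$$

For Laplace noise of variance one, $L=2$, $\kappa=3$ and $m=5$. By (5) and convexity of the operator norm,

$$\bar I\le\frac{15\rho^2+78k}{d-1}\|v-w\|^2.$$

The likelihood ratio of $V$ to $W$ is at most $e^\varepsilon$, and hence so is $q_1/q_0$. We conclude with a standard comparison for bounded likelihood ratios. Let $\varphi(t)=t^{2\alpha}-1-\alpha(t^2-1)$. Then $\varphi(1)=0$ and

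$$|\varphi'(t)|=2\alpha t\,|t^{2\alpha-2}-1|\le4\alpha(\alpha-1)\max\{1,t\}^{2\alpha-1}|t-1|.$$

Here we used $t^\nu-1\le\nu t^\nu(t-1)$ for $t\ge1$, and $1-t^\nu\le\nu(1-t)/t$ for $0<t\le1$, with $\nu=2\alpha-2$. So $\varphi(t)\le2\alpha(\alpha-1)e^{\alpha\varepsilon}(t-1)^2$ on $[0,e^{\varepsilon/2}]$, and

$$D_\alpha(Q_1,Q_0)\le\frac{\mathbb E_{Q_0}\varphi\big(\sqrt{q_1/q_0}\big)}{\alpha-1}\le2\alpha e^{\alpha\varepsilon}\|\sqrt{q_1}-\sqrt{q_0}\|_{L^2}^2\le\frac\alpha2e^{\alpha\varepsilon}\bar I.\qquad\square$$

### A.6. Proof of Theorem 9

The bounds on $\tau$ follow from $\|\Gamma\|_{\rm op}\le\operatorname{tr}\Gamma\le d\|\Gamma\|_{\rm op}$.

**A second representation of the score.** Let $A_{ij}=e_ie_j^\top-e_je_i^\top$, so that $\sum_{i<j}A_{ij}^2=-(d-1)I_d$. Let $F(y)=\psi(y^\top y)$ with $\psi$ smooth and compactly supported, and let $\phi(z)=\mathbb EF(X_0+z)$.

The function $\phi$ is smooth and $O(d)$-invariant, so $\langle\nabla\phi(z),A_{ij}z\rangle=0$ for all $z$. We differentiate this identity in the direction $A_{ij}H$ and sum over $i<j$. This gives

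$$(d-1)\langle\nabla\phi(z),H\rangle=\langle\nabla^2\phi(z),N_z\rangle,\qquad N_z=\sum_{i<j}(A_{ij}H)\otimes(A_{ij}z).$$

Integration by parts gives $\nabla\phi(z)=\mathbb E[F(X_0+z)S(X_0)]$ and $\nabla^2\phi(z)=\mathbb E[F(X_0+z)T]$. Set

$$U_1=\langle S(X_0),H\rangle,\qquad U_2=\frac{\langle T,N_{v+\xi}\rangle}{d-1}.$$

Taking $z=v+\xi$ and averaging over $\xi$, we find $\mathbb E[F(Y)U_1]=\mathbb E[F(Y)U_2]=\mathbb E\,\partial_HF(Y)$. By (7), both $U_1$ and $U_2$ have the same conditional expectation given $Y^\top Y$ as $\langle S(X),H\rangle$.

Moreover, $X_0$ is symmetric and independent of $\xi$, the score is odd, and $T$ is even. Hence $\mathbb E[U_1U_2]=0$, and for every $t\in[0,1]$,

$$I_g(v)[H]\le(1-t)^2L(p)\|H\|^2+t^2\,\frac{R(p)\,\mathbb E\|N_{v+\xi}\|_{\rm HS}^2}{(d-1)^2}.\tag{12}$$

**The norm of $N_z$.** The matrices $A_{ij}/\sqrt2$ form an orthonormal basis of the skew-symmetric matrices. So $N_z$ does not depend on the orthonormal basis $(e_i)$ of $\mathbb R^d$. Choose a basis in which $zz^\top=\operatorname{diag}(\nu_1,\dots,\nu_d)$. The matrices $A_{ij}z$, $i<j$, are then orthogonal, with squared norms $\nu_i+\nu_j$. Writing $H_i$ for the rows of $H$ in this basis,

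$$\|N_z\|_{\rm HS}^2=\sum_{i<j}(\nu_i+\nu_j)\big(\|H_i\|^2+\|H_j\|^2\big)=(d-2)\|z^\top H\|^2+\|z\|^2\|H\|^2.$$

Therefore $\mathbb E\|N_{v+\xi}\|_{\rm HS}^2\le(d-1)\tau\|H\|^2$. Choosing $t=(d-1)/(\lambda(p)\tau+d-1)$ in (12) and applying Proposition 1 proves the theorem. □
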